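# Misspecified Beliefs about Distributed Lags: Which Errors Are Harmless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent's outcome depends on a weighted average of his recent actions, and he has the weights wrong. His prior is finite, identified, and contains the true state. Li and Pei (2020) prove that misperceiving a single lag can make the optimal action arbitrarily rare, and they state that this extends to misperceived weights. We determine exactly when it does. With two actions, there is an explicit family of *balanced* errors, some of them large, under which the agent always learns the truth. For every other error, and for every error with three or more actions, their conclusion holds on a suitable outcome set with three states. We also study the worst-case payoff loss over all environments. With four or more actions, it equals the whole payoff range however small the error is. With two actions, it does so if and only if the agent rules out a lag that has positive true weight.

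## 1 Introduction

We ask which mistakes about the timing of feedback can stop a Bayesian decision maker from learning what to do. The effects of advertising, training and maintenance are spread over several periods, and a manager may know this without knowing how they are divided among those periods.

Li and Pei (2020) analyze the case in which the whole effect arrives after one lag and the agent believes in a different one. Their Theorem 1 constructs an open set of true states, with priors that contain the truth, under which the long-run frequency of the optimal action is below any given $\gamma>0$. Their Section 5 replaces the two lags by a true profile of weights $\beta$ and a perceived profile $\hat\beta\ne\beta$. It states, without proof, that the theorem extends under an identification condition.

We show that this is false for some pairs $(\beta,\hat\beta)$, and we find all of them. Call a pair *balanced* if the perceived lags are equally spaced, the two extreme lags have equal perceived weights, the intermediate lags have equal perceived weights, and the true profile differs only in how it divides weight between the two extremes. We keep Li and Pei's assumptions on priors throughout.

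Theorem 1 shows that an agent with two actions and a balanced pair learns the true state almost surely, in every environment and under every strategy. In all other cases, there is a finite outcome set on which Li and Pei's conclusion holds. Immunity is therefore not a matter of being nearly right. Suppose there are two actions and the entire effect arrives after one period. An agent who puts weight $0.99$ on that lag and $0.01$ on lag zero can be trapped. An agent who puts weight $1/2$ on each cannot.

Theorem 2 turns from frequencies to payoffs, taking the worst case over environments. Every error can cost almost the entire payoff range with four or more actions, and every unbalanced error can do so with three. With two actions, this is possible exactly when the agent excludes a lag that matters. If he excludes no such lag and the Fourier transform of $\hat\beta$ has no zero, his loss with two actions is at most proportional to his error. That rate is attained in every unbalanced direction.

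Theorem 3 considers two actions and two outcomes, the setting of Li and Pei's own construction. Under the same two conditions, an agent whose error is below an explicit bound eventually takes the optimal action at every true state.

The main difficulty lies in the converse part of Theorem 1. It is not enough to find a sequence of actions along which attribution errors accumulate, because an optimizing agent need not choose that sequence. We build environments in which his action is determined by the position of a nearly driftless random walk, whose step distribution we can choose. We then prove that expected maxima of random walks over two or three dates satisfy no linear relation beyond one elementary identity. If attribution errors cancel for every walk, this gives a system of polynomial equations whose only solutions are the balanced pairs.

We take from Li and Pei the idea of making the agent cycle between two wrong states while a true state with small prior probability loses ground. Their construction makes the likelihood penalty from a switch arbitrarily large. That is impossible when $\hat\beta$ gives positive weight to every true lag, so we need a different argument.

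Cycles under misspecification go back to Nyarko (1991), and Dai, Chen and Qian (2026) study recurrent log odds under Thompson sampling without lags. Our use of frequency-weighted divergences follows Berk (1966), Esponda and Pouzo (2016, 2021), and Esponda, Pouzo and Yamamoto (2021). Bohren and Hauser (2021) give conditions under which learning in a fixed environment survives small misspecifications, and Frick, Iijima and Ishii (2023) exhibit environments in which it does not. We instead fix the error and ask for guarantees that hold in all environments.

## 2 Model

In each period $t=1,2,\dots$, the agent takes an action $a_t\in A$, observes an outcome $y_t\in Y$, and receives $v(y_t)\in[0,1]$. Both sets are finite and $|A|\ge2$. Actions before period 1 are fixed arbitrarily.

A *profile* is a probability distribution on the lags $\{0,\dots,k\}$. Fix a true profile $\beta$ and a perceived profile $\hat\beta\neq\beta$, and let $d=\beta-\hat\beta$. The *window* in period $t$ is $w^t=(a_t,\dots,a_{t-k})$. For a window $w=(w_0,\dots,w_k)$, let
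$$\alpha(w)=\sum_j\beta_j\mathbf e_{w_j},\qquad \hat\alpha(w)=\sum_j\hat\beta_j\mathbf e_{w_j},\qquad d(w)=\alpha(w)-\hat\alpha(w),$$
where $\mathbf e_a\in\Delta(A)$ is the point mass on $a$.

A *state* $F$ assigns a distribution $F(\cdot|a)\in\Delta(Y)$ to each action. We extend it linearly, so that $F(\cdot|\alpha)=\sum_a\alpha_aF(\cdot|a)$. Given the past and $a_t$, the outcome $y_t$ has distribution $F^*(\cdot|\alpha(w^t))$, where $F^*$ is the true state. The agent believes that its distribution in state $F$ is $F(\cdot|\hat\alpha(w^t))$. His prior is $\pi_0$, and his belief at the start of period $t$ is $\pi_t$.

**Regular Prior Belief.** *A prior is regular if its support is finite and contains $F^*$, every $F(\cdot|a)$ in it has full support, and $F(\cdot|\alpha)\ne F'(\cdot|\alpha)$ for all distinct $F,F'$ in it and all $\alpha\in\Delta(A)$.*

This includes the stronger identification condition in Li and Pei's Section 5. Let $u_F(a)=\sum_yv(y)F(y|a)$. We assume that $u_{F^*}$ has a unique maximizer $a^*$.

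The discount factor is $\delta\in[0,1)$, and we assume that $\delta>0$ or $\hat\beta_0>0$. A strategy is *optimal* if it maximizes the subjective expectation of $\sum_{s\geq0}\delta^sv(y_{t+s})$ at every history. Up to terms determined by past actions and the positive factor $\sum_j\delta^j\hat\beta_j$, this objective is
$$\mathbb E\sum_{s\ge0}\delta^su_F(a_{t+s}).\tag{2.1}$$

**Balanced Pair.** *The pair $(\beta,\hat\beta)$ is balanced if the support of $\hat\beta$ is an arithmetic progression $j_0<\dots<j_n$ with $n\ge1$, and*
$$\hat\beta_{j_0}=\hat\beta_{j_n},\qquad \hat\beta_{j_1}=\dots=\hat\beta_{j_{n-1}},\qquad \beta_j=\hat\beta_j\ \text{ for all } j\notin\{j_0,j_n\}.$$

## 3 Results

We begin with a criterion for which states survive. Call $\lambda\in\Delta(A^{k+1})$ *stationary* if it is the distribution of the window of a stationary $A$-valued process. Let
$$K_\lambda(G)=\sum_w\lambda(w)\,\mathrm{KL}\big(F^*(\cdot|\alpha(w))\,\big\|\,G(\cdot|\hat\alpha(w))\big).$$
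Let $\lambda_T$ be the empirical distribution of the windows before period $T$. A *rival* is a state in the support of the prior in which $a^*$ is not the unique best action.

**Lemma 3.1.** *Under a regular prior, the following statements hold almost surely.*

1. *Under any strategy, every limit point $\lambda$ of $(\lambda_T)$ is stationary. Along any subsequence with $\lambda_T\to\lambda$, and for every $G$ in the support of the prior,*
$$\frac1T\log\frac{\pi_T(F^*)}{\pi_T(G)}\to K_\lambda(G)-K_\lambda(F^*).$$
2. *Under an optimal strategy, if $\lambda_T\to\lambda$ along a sequence of periods with $a_T\ne a^*$, then $K_\lambda(G)\le K_\lambda(F^*)$ for some rival $G$.*

The proof is in Appendix B. Our main result classifies all errors.

**Theorem 1.** *Fix $A$, $\beta\ne\hat\beta$, and $\delta\in[0,1)$ with $\delta>0$ or $\hat\beta_0>0$.*

1. *Suppose $|A|=2$ and $(\beta,\hat\beta)$ is balanced. Then $\pi_t(F^*)\to1$ almost surely for every $Y$, $v$, $F^*$, regular prior and strategy. Under every optimal strategy, almost surely $a_t=a^*$ for all large $t$.*
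2. *In every other case, there are $Y$ and $v$ with the following property. For every $\gamma>0$, there is a nonempty open set of true states, each of which has a regular prior with three states such that every optimal strategy satisfies*
$$\limsup_{T\to\infty}\mathbb E\Big[\frac1T\sum_{t\le T}\mathbf 1\{a_t=a^*\}\Big]<\gamma.$$

The proof is in Appendix C.

**Illustrative Example.** Let $A=\{0,1\}$ and $\beta=(0,1)$. Suppose first that $\hat\beta=(\frac12,\frac12)$. In the period of a switch, the agent attributes the outcome to an equal mixture of the two actions, although it comes entirely from the old one. But switches alternate in direction, so half of these outcomes come from each action. Pooled together, they are exactly what he would expect in the true state.

If $\hat\beta=(0.01,0.99)$, he attributes upward and downward switches to different mixtures. The two errors are no longer pooled, and they do not cancel. With three actions, even equal weights fail, because a switch from one action to another need not be followed by the reverse switch.

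We next measure the cost of an error. Given $A$ and $\delta$, define the *worst-case loss*
$$\mathcal L(\beta,\hat\beta)=\sup\ \limsup_{T\to\infty}\mathbb E\Big[\frac1T\sum_{t\le T}\big(u_{F^*}(a^*)-u_{F^*}(a_t)\big)\Big]\in[0,1].$$
The supremum is over $Y$, $v$, $F^*$, regular priors and optimal strategies. By Theorem 1, $\mathcal L=0$ exactly when $|A|=2$ and the pair is balanced. Let
$$\chi=\Big(\sum_j\frac{d_j^2}{\hat\beta_j}\Big)^{1/2},\qquad \rho=\min_{\omega\in\mathbb R}\Big|\sum_j\hat\beta_je^{\mathrm i\omega j}\Big|,$$
with $0/0=0$. Thus $\chi=\infty$ exactly when $\hat\beta_j=0<\beta_j$ for some $j$. The condition $\rho>0$ holds, for example, if one perceived weight exceeds $1/2$ or if the perceived weights are strictly decreasing.

**Theorem 2.** *Fix $A$, $\beta\ne\hat\beta$ and $\delta$ as in Theorem 1.*

1. *If $|A|\ge4$, or if $|A|=3$ and the pair is not balanced, then $\mathcal L(\beta,\hat\beta)=1$.*
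2. *If $|A|=2$, then $\mathcal L(\beta,\hat\beta)=1$ if and only if $\chi=\infty$.*
3. *Let $|A|=2$. If $\rho>0$, then $\mathcal L(\beta,\hat\beta)\le3\chi/\rho$. If the pair is not balanced, there is $c>0$ such that $\mathcal L(\hat\beta+\theta d,\hat\beta)\ge c\theta$ for all $\theta\in(0,1]$.*

Replacing $d$ by $\theta d$ multiplies $\chi$ by $\theta$. Part 3 therefore gives the exact order of the loss in every unbalanced direction when $\chi<\infty$ and $\rho>0$.

The number of actions matters for a simple reason. With two actions, every switch involves the optimal action, so a surviving state must fit the data about that action. With more actions, switches among inferior actions can discredit the truth, and the optimal action is never tested.

**Theorem 3.** *Suppose $|A|=|Y|=2$ and $\chi<\rho/5$. For every $v$, $F^*$, regular prior and optimal strategy, almost surely $a_t=a^*$ for all large $t$.*

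Theorems 2 and 3 are proved in Appendix D.

## 4 Application: Dynamic Policy Choice Game

In Li and Pei's policy game, a principal maximizes the long-run frequency of policy 1. He can impose policy 0, but policy 1 needs the approval of a myopic public. There are two states, and the public strictly prefers policy $a$ in state $F_a$. The principal has no private information. Their Theorem 2 shows that, with a single misperceived lag, he can earn more than $\pi_0(F_1)$ by switching policies strategically.

**Corollary 4.1.** *Let the true and perceived profiles in this game be $\beta$ and $\hat\beta$, with $\hat\beta_0>0$, and let the prior be regular for both states. If the pair is balanced, or if $|Y|=2$ and $\chi<\rho/5$, the principal's value is $\pi_0(F_1)$.*

*Proof.* Whichever state is true, the other state $G$ is a rival. Appendices C.1 and D.2 show that $K_\lambda(G)>K_\lambda(F^*)$ for every stationary $\lambda$. By Lemma 3.1, the public learns the state whatever the principal does. It eventually vetoes every proposal in state $F_0$ and approves every proposal in state $F_1$. ∎

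## 5 Discussions

**Hedging between lags.** Suppose there are two actions and the effect arrives after a single lag, either $j$ or $j'$. Putting weight $1/2$ on each guarantees learning in both cases. By Theorem 1, no other profile does so, and no profile gives this guarantee against three distinct single lags.

**Scope.** Our lower bounds choose the environment after the two profiles, so they do not assert that a fixed environment is fragile. They also choose the outcome set, and Theorem 3 shows that two outcomes do not always suffice. We do not determine the smallest outcome set that does. We also leave open the size of the positive loss for balanced pairs with exactly three actions, and the rate with two actions when $\rho=0$.

## Appendix A. Probability Tools

We use three standard facts.

**(A1)** Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. If a $[0,1]$-valued function has means $x$ and $g$ under $P$ and $Q$, then $\mathrm{KL}(P\|Q)\ge\mathrm{kl}(x\|g)\ge2(x-g)^2$. Moreover,
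$$\frac{(x-g)^2}{2\max(x,g)}\le\mathrm{kl}(x\|g)\le\frac{(x-g)^2}{g(1-g)}.$$

**(A2)** Suppose an irreducible chain on a countable set satisfies $\mathbb E[V(X_{t+1})-V(X_t)\mid X_t]\le C-f(X_t)$, where $V,f\ge0$ and $f$ has finite sublevel sets. Then it is positive recurrent, and the stationary mean of $f$ is at most $C$ (Meyn and Tweedie, 1993).

**(A3)** An irreducible random walk on $\mathbb Z$ with bounded steps of mean zero is recurrent, so its nonnegative harmonic functions are constant (Spitzer, 1976).

Call a distribution $\nu$ *admissible* if it has mean zero and support $\{-R,\dots,R\}$ for some integer $R\ge1$. Let $S_0=0,S_1,\dots$ be the random walk with step distribution $\nu$. Define
$$M(n)=\mathbb E\max(0,S_n),\qquad M(g,h)=\mathbb E\max(0,S_g,S_{g+h}).$$
Since $\max(0,x,x+y)+\max(0,y,x+y)=x^++y^++(x+y)^+$, we have
$$M(g,h)+M(h,g)=M(g)+M(h)+M(g+h).\tag{A.1}$$

**Lemma A.1.** *As functions of an admissible $\nu$, the quantities $M(n)$ for $n\ge1$ and $M(g,h)$ for $1\le g<h$ are linearly independent.*

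*Proof.* Take a nontrivial vanishing linear combination. Give $M(n)$ degree $n$ and $M(g,h)$ degree $g+h$, and write the part of highest degree as $c_nM(n)+\sum_{1\le g<n/2}c_gM(g,n-g)$.

For $x\in\mathbb Z^n$ and $B\subseteq[n]=\{1,\dots,n\}$, let $x(B)=\sum_{i\in B}x_i$. The part of highest degree equals $\sum_x\Phi(x)\prod_i\nu(x_i)$, where
$$\Phi(x)=c_n\,x([n])^++\sum_{g<n/2}c_g\binom ng^{-1}\sum_{|B|=g}\max\big(0,x(B),x([n])\big).$$

Let $\omega$ be a finitely supported signed measure with zero mass and zero mean. For a suitable admissible $\nu$, the distribution $\nu+s\omega$ is admissible for all small $s$. The coefficient of $s^n$ in our relation gives $\sum_x\Phi(x)\prod_i\omega(x_i)=0$. Since $\Phi$ is symmetric, polarization gives $\sum_x\Phi(x)\prod_i\omega_i(x_i)=0$ for any $n$ such measures. Let each $\omega_i$ have masses $1,-2,1$ at three consecutive integers. It follows that applying a centered second difference in every coordinate annihilates $\Phi$.

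Choose $x$ with $x([n])=0$ and $|x(B)|>2n$ for every nonempty proper $B$. At points $x'$ within distance one of $x$ in each coordinate, $\Phi(x')$ is a linear function plus $C(x)\,x'([n])^+$, where
$$C(x)=c_n+\sum_{g<n/2}c_g\binom ng^{-1}\#\{B:|B|=g,\ x(B)<0\}.$$
The $n$-fold second difference of $s\mapsto s^+$ at zero is $(-1)^{n-1}\binom{2n-2}{n-1}\ne0$. Hence $C(x)=0$. By scaling, $C$ vanishes on every chamber that the walls $x(B)=0$ cut out of the hyperplane $x([n])=0$.

Inside this hyperplane, the wall of $B$ coincides only with the wall of its complement. If $|B|=g<n/2$, the complement is not counted in $C$, so crossing this wall at a generic point changes $C$ by $\pm c_g/\binom ng$. Hence every $c_g$ is zero, and then $c_n=0$. This is a contradiction. ∎

## Appendix B. Proof of Lemma 3.1

Every weak limit of the empirical distributions of the shifts of an action sequence is shift invariant. Thus every limit point of $(\lambda_T)$ is stationary. Given the past and $w^t=w$, the increment of $\log(\pi_t(F^*)/\pi_t(G))$ has mean
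$$\sum_yF^*(y|\alpha(w))\log\frac{F^*(y|\hat\alpha(w))}{G(y|\hat\alpha(w))}.\tag{B.1}$$
The $\lambda$-average of (B.1) is $K_\lambda(G)-K_\lambda(F^*)$. The increments are bounded, so the strong law for martingales proves part 1.

For part 2, let $q$ be the posterior probability of the rivals. Let $g>0$ be the smallest payoff advantage of $a^*$ in the other states. By (2.1), playing $a^*$ forever beats any plan that begins with another action by at least $(1-q)g-q/(1-\delta)$. Hence $q$ is bounded away from zero in periods with $a_T\ne a^*$. Some fixed rival has posterior probability bounded away from zero along a further subsequence, and part 1 applies. ∎

## Appendix C. Proof of Theorem 1

### C.1 Balanced pairs with two actions

Let $A=\{0,1\}$, and identify a mixture with its weight on action 1. Take any stationary action process. Let $i$ be the spacing of $j_0,\dots,j_n$, and let $e$ and $c$ be the extreme and intermediate perceived weights, with $c=0$ if $n=1$. Put $N_t=\sum_{l=0}^{n-1}a_{t-j_l}$. Then
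$$\alpha(w^t)-\hat\alpha(w^t)=d_{j_0}(a_{t-j_0}-a_{t-j_n})=d_{j_0}(N_t-N_{t-i}).$$
If $N_t\ne N_{t-i}$, the two numbers differ by one and $\hat\alpha(w^t)=e+c\min(N_t,N_{t-i})$. For any function $f$, let $\Psi(N)=\sum_{l=0}^{N-1}f(e+cl)$. We obtain
$$\big(\alpha(w^t)-\hat\alpha(w^t)\big)f(\hat\alpha(w^t))=d_{j_0}\big(\Psi(N_t)-\Psi(N_{t-i})\big).$$
The right side has mean zero, so $\mathbb E[\alpha\mid\hat\alpha]=\hat\alpha$. Since (B.1) is affine in $\alpha$, every stationary $\lambda$ satisfies
$$K_\lambda(G)-K_\lambda(F^*)=\mathbb E_\lambda\,\mathrm{KL}\big(F^*(\cdot|\hat\alpha)\,\|\,G(\cdot|\hat\alpha)\big).$$
By regularity this is positive for every $G\ne F^*$ in the support of the prior. Lemma 3.1 now gives part 1.

### C.2 Random walks detect every other error

Label the actions $0,1,\dots$. We use two rules $\phi:\mathbb Z\to A$. Both choose action 1 at positive integers and action 0 at negative integers. At zero, the *two-action rule* chooses 0 and the *three-action rule* chooses 2.

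For an admissible $\nu$ and a nonconstant window $w$, let
$$m_\nu(w)=\sum_{\ell\in\mathbb Z}\Pr\big(\phi(\ell+S_j)=w_j\text{ for }0\le j\le k\big).$$
Only finitely many terms are nonzero. For $c\in\Delta(A)$, let
$$\mathrm{Err}_\nu(c)=\sum_{w\text{ nonconstant}:\ \hat\alpha(w)=c}m_\nu(w)\,d(w).$$
We say that $(\phi,\nu)$ *detects* the error if $\mathrm{Err}_\nu(c)\ne0$ for some $c$.

**Lemma C.1.** *If the pair is balanced, the three-action rule detects the error for some admissible $\nu$.*

*Proof.* Use the notation of C.1 for $e$, $i$ and $n$, and consider windows with $\hat\alpha(w)=e\,\mathbf e_2+(1-e)\mathbf e_0$. Such a window has $d(w)\ne0$ only if one extreme lag carries action 2 and all other lags in the support carry action 0. Reversing the order of the steps in the case of lag $j_n$, the coordinate of $\mathrm{Err}_\nu$ on action 2 is
$$d_{j_0}\Big[\Pr(S_{li}<0\text{ for }1\le l\le n)-\Pr(S_{li}>0\text{ for }1\le l\le n)\Big].$$
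Here $d_{j_0}\neq0$, and the bracket is positive if $\nu(-1)^{ni}>1/2$. Such an admissible $\nu$ exists when $R$ is large. ∎

**Lemma C.2.** *If the pair is not balanced, the two-action rule detects the error for some admissible $\nu$.*

*Proof.* Suppose no admissible $\nu$ detects it. We show that the pair is balanced. Write $b=\hat\beta$, and let $b(W)$ and $d(W)$ denote sums over a set of lags $W$. With $W_\ell=\{j:\ell+S_j\ge1\}$, our hypothesis says that
$$\sum_\ell\mathbb E\big[d(W_\ell)f(b(W_\ell))\big]=0\quad\text{for every }f\text{ and every admissible }\nu.\tag{C.1}$$

**Step 1: Equations implied by (C.1).** Let $f$ be the indicator of zero. Every term in (C.1) is then nonnegative, and every singleton occurs as $W_\ell$ with positive probability. Hence
$$b_j=0\ \Longrightarrow\ d_j=0.\tag{C.2}$$
The sum in (C.1) is unchanged by translating the lags. We may therefore assume that the smallest and largest lags in the support of $b$ are $0$ and $L$. Since $d\ne0$, we have $L\ge1$. Extend $b$ and $d$ by zero.

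Let $B_j=b_0+\dots+b_j$ and $D_j=d_0+\dots+d_j$. Take steps $+1$ and $-1$ with probability $\varepsilon$ each, and $0$ otherwise. The coefficient of $\varepsilon$ in (C.1) gives
$$\sum_{j=0}^{L-1}D_j\big[f(B_j)-f(1-B_j)\big]=0.\tag{C.3}$$

Next take $f(c)=c$ and $f(c)=c^2$. For large $N$, the number of $\ell\le N$ for which $W_\ell$ contains a given nonempty set $I$ is $N+\min_{j\in I}S_j$. The terms in $N$ cancel because $\sum_jd_j=0$. Replacing $\nu$ by its reflection turns minima into maxima, so
$$\sum_{i,j}d_ib_j\,\mathbb E\max(S_i,S_j)=0,\qquad\sum_{i,j,l}d_ib_jb_l\,\mathbb E\max(S_i,S_j,S_l)=0.$$
Applying Lemma A.1 to the first equation gives
$$\sum_t(d_tb_{t+n}+b_td_{t+n})=0\qquad(n\ge1).\tag{C.4}$$
In the second equation, terms with a repeated index are zero or multiples of some $M(n)$. By (A.1) and Lemma A.1, the coefficients of $M(g,n-g)$ and $M(n-g,g)$ must be equal. That is, for $0<g<n$,
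$$\sum_t\Big[(d_tb_{t+n}+b_td_{t+n})(b_{t+g}-b_{t+n-g})+b_tb_{t+n}(d_{t+g}-d_{t+n-g})\Big]=0.\tag{C.5}$$

**Step 2: The extreme lags.** Call $g$ *interior* if $0<g<L$. With $n=L$, equations (C.4) and (C.5) give
$$d_0b_L+b_0d_L=0,\qquad d_g=d_{L-g}\ \text{ for interior }g.$$
Suppose $d_0=0$. Then $d_L=0$. If $j$ is the first index with $d_j\ne0$, equation (C.4) with $n=L-j$ gives $d_j(b_0+b_L)=0$, a contradiction. So $d_0$ and $d_L$ are nonzero.

Let $i$ and $i'$ be the lengths of the first and last gaps between consecutive points of the support of $b$. In (C.3), take $f$ to be the indicator of $c=\min(b_0,b_L)$. By (C.2),
$$i\,d_0\mathbf 1\{b_0=c\}+i'd_L\mathbf 1\{b_L=c\}=0.$$
It follows that $b_0=b_L$, that $d_L=-d_0$, and that $i=i'$.

If $i=L$, the pair is balanced. Otherwise $i\le L/2$ and $b_i,b_{L-i}>0$. The remaining equations are homogeneous in $b$ and in $d$, so we rescale to $b_0=b_L=d_0=1$ and $d_L=-1$. Put
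$$s_g=b_g+b_{L-g},\qquad r_g=b_g-b_{L-g}.$$

**Step 3: A periodicity property.** Call $j$ *good* if $1\le j\le L/2$ and $r_t=d_t=0$ for $0<t<j$. If $j$ is good, only $t=0$ and $t=j$ contribute to (C.4) with $n=L-j$. This gives
$$2d_j=r_j.\tag{C.6}$$

Now use (C.5) with $n=L-j$. The factor $d_tb_{t+n}+b_td_{t+n}$ is $s_j/2$ at $t=0$, is $-s_j/2$ at $t=j$, and is zero otherwise. The first terms therefore sum to $\frac12s_j(s_g-s_{g+j})$.

For $0<t<j$, the second term is $b_tb_{j-t}(d_{g+t}-d_{g+j-t})$, and these terms cancel under $t\mapsto j-t$. The second terms at $t=0$ and $t=j$ sum to $-r_j(d_g-d_{g+j})$. Thus, for good $j$,
$$g\mapsto s_js_g-2r_jd_g\quad\text{has period }j\text{ on the interior.}\tag{C.7}$$

**Step 4: The support lies in the multiples of $i$.** The index $i$ is good. Let $\psi_g=s_is_g-2r_id_g$. It vanishes for $0<g<i$, so by (C.7) it vanishes at every interior nonmultiple of $i$. At every interior multiple it equals $\psi_i=s_i^2-r_i^2>0$. Since $\psi_{L-i}=\psi_i$, the number $L$ is a multiple of $i$.

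Suppose $g$ is the smallest nonmultiple with $s_g>0$. For $0<t<g$, one of $t$ and $g-t$ is a smaller nonmultiple. By (C.2), only $t=0$ and $t=g$ then contribute to (C.4) with $n=L-g$, which gives $2d_g=r_g$. But then $\psi_g=s_is_g-r_ir_g>0$, because $|r_i|<s_i$ and $|r_g|\le s_g$. This is a contradiction. Hence $b$ and $d$ vanish off the multiples of $i$.

**Step 5: The intermediate weights.** All sums over $g$ in this step are over the interior. Since $d_0+d_L=0$, we have $\sum_gd_g=0$. Summing (C.4) over $n\geq1$ and subtracting the result from $(\sum_td_t)(\sum_tb_t)=0$ gives $\sum_td_tb_t=0$. The two extreme terms cancel and $d$ is symmetric on the interior, so $\sum_gd_gs_g=0$. Therefore
$$0=\psi_i\sum_gd_g=\sum_gd_g\psi_g=-2r_i\sum_gd_g^2.$$
Since $2d_i=r_i$, this forces $r_i=0$. Hence $s$ has period $i$ on the interior.

Suppose $r\ne0$, and let $j$ be the first index with $r_j\ne0$. It is a multiple of $i$. Induction with (C.6) shows that $j$ is good and $d_j\ne0$. Since $s$ has period $j$ on the interior, (C.7) shows that $d$ does too. As $d_g=0$ for $0<g<j$, the sum $\sum_gd_g$ is a positive multiple of $d_j$, a contradiction.

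So $r=0$. Induction with (C.6) gives $d_g=0$ on the interior. Finally, $b=s/2$ is positive and constant on the interior multiples of $i$. The pair is balanced. ∎

### C.3 Making the agent follow a walk

Fix $\gamma,\kappa\in(0,1)$, one of the rules $\phi$, and an admissible $\nu$ on $\{-R,\dots,R\}$. Let $\varepsilon>0$ be smaller than both $(1-\delta)^2/96$ and half the smallest mass of $\nu$.

Set $h_1=1$, $h_0=-\gamma/2$, and $h_a=0$ for all other actions. Obtain $\nu_a$ from $\nu$ by adding $\varepsilon h_a$ to the mass at 1 and subtracting it from the mass at 0. Its mean is $\varepsilon h_a$.

An outcome is a triple $y=(\xi,x,z)$ with $x,z\in\{0,1\}$, and $v(y)=z$. The coordinate $\xi$ lies in $\{-R,\dots,R\}$ or is one of two *rare* symbols. We will give these symbols the numerical values $\pm J$ for some integer $J>R$. The set $Y$ depends only on $R$.

For $p,q,u\in(0,1)^A$, define two states that never produce a rare symbol:
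$$F^\circ(\cdot|a)=\nu_a\otimes\mathrm{Ber}(p_a)\otimes\mathrm{Ber}(u_a),\qquad G(\cdot|a)=\nu_a\otimes\mathrm{Ber}(q_a)\otimes\mathrm{Ber}(\kappa).$$
The *walk strategy* sets $\ell_1=0$, $a_t=\phi(\ell_t)$ and $\ell_{t+1}=\ell_t-\xi_t$.

Let the true state be $F^\circ$. For $t>k$, the vector $(\ell_t,\dots,\ell_{t-k})$ is an irreducible Markov chain on paths with steps in $\{-R,\dots,R\}$. When $|\ell_t|$ is large, the window is constant and the drift points toward zero. Hence
$$\mathbb E[\ell_{t+1}^2-\ell_t^2\mid\text{past}]\le C-c|\ell_t|,\tag{C.8}$$
with positive constants that do not depend on the true profile. By (A2), there is a unique stationary distribution. Let $\Pi$ and $\lambda$ be the induced distributions of $\ell_t$ and $w^t$. Neither depends on $p$, $q$ or $u$.

The stationary mean of $\xi_t$ is zero, and the stationary mean of $\alpha(w^t)$ is the vector of action frequencies. Therefore
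$$\lambda(w_0=1)=\tfrac\gamma2\,\lambda(w_0=0)\le\tfrac\gamma2.\tag{C.9}$$

**Lemma C.3.** *For each nonconstant $w$, we have $\lambda(w)/\Pi(0)\to m_\nu(w)$ as $\varepsilon\to0$, uniformly over true profiles. For fixed $\varepsilon$, the mass $\Pi(0)$ is bounded away from zero over true profiles.*

*Proof.* Given the past, each value of $\xi_t$ has probability within a factor $1+O(\varepsilon)$ of its probability under $\nu$. By stationarity,
$$\Pi(\ell)=(1+O(\varepsilon))\sum_j\nu(j)\Pi(\ell+j).$$
In particular, ratios of adjacent masses are uniformly bounded. Take any sequence of true profiles and any sequence $\varepsilon\to0$. Along a subsequence, $\Pi(\cdot)/\Pi(0)$ converges pointwise to a nonnegative harmonic function, which equals 1 by (A3).

Only finitely many paths $(\ell_t,\dots,\ell_{t-k})$ produce $w$. Each has probability $(1+O(\varepsilon))\Pi(\ell_{t-k})$ times the product of the $\nu$-probabilities of its steps. Since $\ell_{t-j}=\ell_t+\xi_{t-1}+\dots+\xi_{t-j}$, summing over these paths proves the first claim. The second follows from the bounded ratios and the bound $\mathbb E|\ell_t|\le C/c$ given by (A2). ∎

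**Lemma C.4.** *Suppose $K_\lambda(G)<K_\lambda(F^\circ)$, both computed with true state $F^\circ$. Then every full-support $F^*$ sufficiently close to $F^\circ$ has a regular three-state prior with the following property. Under every optimal strategy, the expected frequency of the actions in $\{1\}\cup(A\setminus\phi(\mathbb Z))$ has limit superior less than $\gamma$.*

*Proof.* **Step 1: Two wrong states.** Choose an integer $J>R$ such that
$$K_\lambda(G)-\log(1-2\varepsilon/J)<K_\lambda(F^\circ).\tag{C.10}$$
Let $\tilde\nu_a$ equal $(1-2\varepsilon/J)\nu_a$ on $\{-R,\dots,R\}$, and give it mass $(\varepsilon/J)(1\mp t_a)$ at $\pm J$. For $\eta>0$, determine $t_a$ from the linear equation
$$\sum_\xi e^{-\eta\xi}\tilde\nu_a(\xi)=1.$$
As $\eta\to0$, we have $t_a\to(1-2\varepsilon/J)h_a/2$. For small $\eta$, both $\tilde\nu_a$ and $e^{-\eta\xi}\tilde\nu_a$ are therefore probability distributions with full support.

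In the 1-Wasserstein distance, $\nu_a$ is within $\varepsilon$ of $\nu$, and $\tilde\nu_a$ is within $4\varepsilon$ of $\nu_a$. Fix $\eta$ so small that all the distributions $\tilde\nu_a$ and $e^{-\eta\xi}\tilde\nu_a$ are within $6\varepsilon$ of $\nu$. We also require $\tau(1)\ge3/4$, where
$$\tau(\ell)=(2/\eta)\tanh(\eta\ell/2).$$

In state $H_0$, given action $a$, draw $\xi\sim\tilde\nu_a$ and independently $x\sim\mathrm{Ber}(q_a)$. Then draw $z\sim\mathrm{Ber}(\kappa+\zeta f_a(\xi))$, with $f_a$ and $\zeta>0$ chosen below. Let $H_1(y|a)=e^{-\eta\xi}H_0(y|a)$.

The likelihood ratio of $H_1$ to $H_0$ is $e^{-\eta\xi}$ under every mixture of actions. With equal prior weights, their log odds are thus $\eta\ell_t$ under every strategy, where $\ell_t=-\sum_{s<t}\xi_s$. In particular, $\tau(\ell_t)$ is an affine function of the posterior probability of $H_1$ conditional on $\{H_0,H_1\}$.

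Define payoff indices by
$$\begin{aligned}&U_1=\tau-\tfrac12,\quad U_0=0&&\text{for the two-action rule,}\\&U_1=\tau-\tfrac12,\quad U_0=-\tau-\tfrac12,\quad U_2=0&&\text{for the three-action rule.}\end{aligned}$$
Set $U_a=-1$ for $a\notin\phi(\mathbb Z)$. At each integer $\ell$, action $\phi(\ell)$ maximizes $U_a(\ell)$ by a margin of at least $1/4$. The function $U^*=\max_aU_a$ is 1-Lipschitz.

For each $a$, the distributions of $\xi$ under $H_0$ and $H_1$ are linearly independent, so $f_a$ can be given any two prescribed means. Choose it so that the posterior mean of $u_F(a)$, conditional on $\{H_0,H_1\}$, equals $\kappa+\zeta U_a(\ell_t)$. Finally, choose $\zeta$ so small that both states have full support and $K_\lambda(H_0)<K_\lambda(F^\circ)$. This is possible by (C.10).

**Step 2: Incentives.** Condition the agent's belief on $\{H_0,H_1\}$. Whatever he does, his forecast of the next $\xi$ is within $6\varepsilon$ of $\nu$. Replacing the steps by $\nu$-steps one at a time shows that every continuation strategy satisfies
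$$\big|\mathbb E\,U^*(\ell_{t+s})-\mathbb E\,U^*(\ell_t-S_s)\big|\le6\varepsilon s.$$
By (2.1), the walk strategy beats every plan that starts with a different action by at least
$$\zeta\Big(\frac14-12\varepsilon\sum_{s\ge1}s\delta^s\Big)\ge\frac\zeta8.$$
Conditional on a third state $F^*$, it loses at most $1/(1-\delta)$. Hence every optimal strategy chooses $\phi(\ell_t)$ whenever
$$\frac{\pi_t(F^*)}{\pi_t(H_0)}<\frac{\zeta(1-\delta)}8.\tag{C.11}$$

**Step 3: The truth stays unlikely.** Let $F^*$ have full support and be close to $F^\circ$. Every outcome with a rare symbol is then less likely under $F^*$ than under $H_0$ or $H_1$, at every mixture. Also, $H_0$ and $H_1$ differ at every mixture. So a prior with support $\{F^*,H_0,H_1\}$ is regular.

Under $F^*$ and the walk strategy, $(\ell_t,\dots,\ell_{t-k})$ is an irreducible chain on paths that may also have steps $\pm J$. An inequality of the form (C.8) holds uniformly near $F^\circ$, so the stationary distributions exist and are tight. Every limit of them as $F^*\to F^\circ$ is stationary under $F^\circ$. Their window distributions $\lambda^*$ therefore converge to $\lambda$.

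Consider the $\lambda^*$-average of (B.1) with $H_0$ in place of $G$. The terms with a rare symbol are nonpositive. The others converge to $K_\lambda(H_0)-K_\lambda(F^\circ)<0$. For $F^*$ close enough to $F^\circ$, this average is negative, and (C.9) gives $\lambda^*(w_0=1)<3\gamma/4$.

By the ergodic theorem and Lemma 3.1, the likelihood ratio of $F^*$ to $H_0$ tends to zero almost surely under the walk strategy. Its supremum over time is thus finite, and its distribution does not depend on the prior. Give $H_0$ and $H_1$ equal weights. Give $F^*$ a positive weight so small that, under the walk strategy, (C.11) holds in all periods with probability above $1-\gamma/4$.

Every optimal strategy agrees with the walk strategy until (C.11) first fails. If it never fails, action 1 has limiting frequency below $3\gamma/4$, and no action outside $\phi(\mathbb Z)$ is taken. This proves the lemma. ∎

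### C.4 A detected error lets a wrong state win

The next lemma is uniform in the size of the error, which we need for Theorem 2.

**Lemma C.5.** *Suppose $(\phi,\nu)$ detects the error $d$, and fix $\gamma,\kappa\in(0,1)$. There are $p$, $\varepsilon$ and $c>0$ with the following property. For each $\theta\in(0,1]$, under the true profile $\hat\beta+\theta d$, some $q$ satisfies $K_\lambda(G)<K_\lambda(F^\circ)$ whenever $u_1\in[\kappa,\kappa+c\theta]$ and $u_a=\kappa$ for the other actions in $\phi(\mathbb Z)$.*

*Proof.* Consider the rational function
$$D(p)=\sum_{\hat\alpha}\frac{p\cdot\mathrm{Err}_\nu(\hat\alpha)}{(p\cdot \hat\alpha)(1-p\cdot \hat\alpha)},$$
where the sum is over the finitely many values of $\hat\alpha(w)$. The hyperplanes $p\cdot\hat\alpha=1$ are distinct and do not contain the origin. If $D$ vanished identically, each numerator would vanish on its own hyperplane, which spans $\mathbb R^A$. This would contradict detection. So we can fix $p\in(0,1)^A$ with $D(p)\ne0$.

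Set $q_a=p_a+s$ for all $a$, and $u_1=\kappa+\Delta$. Let $\Lambda(s,\Delta)=K_\lambda(G)-K_\lambda(F^\circ)$, which is the $\lambda$-average of (B.1) with true state $F^\circ$. At the origin $G=F^\circ$ on $\phi(\mathbb Z)$, so $\Lambda(0,0)=0$.

Also $\partial_\Delta\Lambda(0,0)=0$. Indeed, at the origin $\partial_\Delta\log F^\circ(y|\hat\alpha)$ is $z-\kappa$ times a function of $(\xi,x)$, and $z$ is independent of $(\xi,x)$ with mean $\kappa$.

The score $\partial_s\log G(y|\hat\alpha)$ has mean zero under $G(\cdot|\hat\alpha)$. Hence
$$\partial_s\Lambda(0,0)=-\theta\sum_w\lambda(w)\,g_\varepsilon(w),\qquad g_\varepsilon(w)=\sum_yF^\circ(y|d(w))\,\partial_s\log G(y|\hat\alpha(w)),$$
with $g_\varepsilon$ evaluated at $s=\Delta=0$. The function $g_\varepsilon$ vanishes on constant windows and does not depend on $\theta$. As $\varepsilon\to0$,
$$g_\varepsilon(w)\to\frac{p\cdot d(w)}{(p\cdot\hat\alpha(w))(1-p\cdot\hat\alpha(w))}.$$
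By Lemma C.3, $\partial_s\Lambda(0,0)/(\theta\,\Pi(0))\to-D(p)$ uniformly in $\theta$. We can therefore fix $\varepsilon$ and $c_1>0$ such that $|\partial_s\Lambda(0,0)|\ge c_1\theta$ for all $\theta$.

The second derivatives of $\Lambda$ are bounded near the origin, uniformly in $\theta$. For $s$ of the appropriate sign,
$$\Lambda(s,\Delta)\le-c_1\theta|s|+C(s^2+\Delta^2).$$
Take $|s|=c_1\theta/(2C)$ and $0\le\Delta\le c_1\theta/(4C)$, enlarging $C$ so that these values lie near the origin. Then $\Lambda<0$. ∎

*Proof of part 2 of Theorem 1.* We may assume $\gamma<1$. If the pair is not balanced, Lemma C.2 provides a detecting $(\phi,\nu)$. If it is balanced, then $|A|\ge3$ and Lemma C.1 provides one. This fixes $Y$ and $v$ independently of $\gamma$.

Apply Lemma C.5 with $\kappa=1/2$ and $\theta=1$. Take $u_1=\kappa+c$, and take $u_a=\kappa$ for every other action. Action 1 is uniquely optimal at every state near $F^\circ$. The full-support states near $F^\circ$ form a nonempty open set, and Lemma C.4 applies to each of them. ∎

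## Appendix D. Proofs of Theorems 2 and 3

### D.1 Lower bounds

**Part 1 of Theorem 2.** The detecting rule leaves some action $a$ unused. Apply Lemma C.5 with $\theta=1$ and small $\kappa$. Set $u_a=1-\kappa$ and $u_{a'}=\kappa$ for all $a'\ne a$. The value of $u_a$ does not affect $K_\lambda$. Lemma C.4 gives $\mathcal L\ge(1-\gamma)(1-3\kappa)$, and $\gamma$ and $\kappa$ are arbitrarily small.

**Part 2 when $\chi=\infty$.** Choose $j$ with $\hat\beta_j=0<\beta_j$. Use the two-action rule with any admissible $\nu$. Set $u_1=1-\kappa$, $u_0=\kappa$ and $p_1=q_0=q_1=1/2$, and let $p_0\to0$.

The window whose only 1 is at lag $j$ has positive $\lambda$-probability. For that window and any outcome with $x=1$, the probability $F^\circ(y|\alpha)$ is bounded away from zero while $F^\circ(y|\hat\alpha)\to0$. Thus $K_\lambda(F^\circ)\to\infty$, while $K_\lambda(G)$ stays bounded. Lemma C.4 again gives $\mathcal L\ge(1-\gamma)(1-3\kappa)$.

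**The lower bound in part 3.** Apply Lemmas C.2, C.5 and C.4 with $\gamma=\kappa=1/2$ and $u_1=\kappa+c\theta$. For $F^*$ close to $F^\circ$, the payoff gap is at least $c\theta/2$. The loss is therefore at least $c\theta/4$.

### D.2 Upper bounds

Let $A=\{0,1\}$, $a^*=1$ and $\chi<\infty$. Identify mixtures with their weights on action 1, and write $\Delta=u_{F^*}(1)-u_{F^*}(0)$.

Fix a stationary $\lambda$ and a rival $G$. Let $\mu=\lambda(w_0=1)$ and $V=\mu(1-\mu)$. If $V=0$, then $K_\lambda(F^*)=0<K_\lambda(G)$ by regularity. In the estimates below we therefore assume $V>0$.

Let $Q=(\alpha-\hat\alpha)^2/(\hat\alpha(1-\hat\alpha))$. When $\hat\alpha\in\{0,1\}$ we have $\alpha=\hat\alpha$, and we set $Q=0$. Put $X=\sum_jw_jd_j^2/\hat\beta_j$. By the Cauchy–Schwarz inequality, $(\alpha-\hat\alpha)^2$ is at most $\hat\alpha X$ and at most $(1-\hat\alpha)(\chi^2-X)$. Since
$$\frac1{\hat\alpha(1-\hat\alpha)}=\frac{1+\hat\alpha}{\hat\alpha}+\frac{\hat\alpha}{1-\hat\alpha},$$
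we obtain $Q\le X+\hat\alpha\chi^2$. So $\mathbb EQ\le2\mu\chi^2$, and symmetrically $\mathbb EQ\le2(1-\mu)\chi^2$. The data processing inequality and (A1) give
$$K_\lambda(F^*)\le\mathbb E\,\mathrm{kl}(\alpha\|\hat\alpha)\le\mathbb EQ\le2\chi^2\min(\mu,1-\mu)\le4\chi^2V.\tag{D.1}$$
The spectral representation of a stationary process, together with $\sum_j|d_j|\le\chi$, gives
$$\mathrm{sd}(\hat\alpha)\ge\rho\sqrt V,\qquad\mathrm{sd}(\alpha-\hat\alpha)\le\chi\sqrt V.\tag{D.2}$$

**The upper bound in part 3.** The loss is at most $\Delta$, so suppose $\Delta>3\chi/\rho$. Let $\Delta'=u_G(0)-u_G(1)\ge0$. At each window, the true mean payoff minus the mean predicted by $G$ is a constant plus
$$\Delta\alpha+\Delta'\hat\alpha=(\Delta+\Delta')\hat\alpha+\Delta(\alpha-\hat\alpha).$$
By (D.2) and $\Delta\le1$, its standard deviation is at least $\Delta(\rho-\chi)\sqrt V>2\chi\sqrt V$. Then (A1) and (D.1) give $K_\lambda(G)>8\chi^2V>K_\lambda(F^*)$. By Lemma 3.1, the agent almost surely takes action 0 only finitely often, and his loss is zero.

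**Part 2 when $\chi<\infty$.** Let $x_0=1/(2k+2)$. Choose $\varepsilon>0$, depending only on $k$ and $\chi$, so small that $g_0=\varepsilon+\chi\sqrt{2\varepsilon}$ satisfies
$$g_0<x_0\qquad\text{and}\qquad\mathrm{kl}(x_0\|g_0)>2\chi^2.$$
We show that the loss is at most $1-\varepsilon$. We may assume $\Delta\ge1-\varepsilon$, so that $u_{F^*}(0)\le\varepsilon$.

Suppose $0<\mu<\varepsilon$ and $K_\lambda(G)\le K_\lambda(F^*)$. By (D.1), $K_\lambda(G)\le2\mu\chi^2$. The all-zero window has probability at least $1/2$, so (A1) gives $u_G(1)\le u_G(0)\le g_0$.

With probability $\mu$, action 1 occupies a fixed lag of largest true weight. On that event the true mean payoff is at least $x_0$. Hence $K_\lambda(G)\ge\mu\,\mathrm{kl}(x_0\|g_0)>2\mu\chi^2$, a contradiction.

It follows that the frequency of action 1 has limit inferior at least $\varepsilon$ almost surely. Otherwise, take periods in which that frequency is below some $\varepsilon'<\varepsilon$, and move each back to the most recent play of action 0. This does not raise the frequency, and the resulting sequence contradicts Lemma 3.1. Fatou's lemma now gives $\mathcal L\le1-\varepsilon$. This completes the proof of Theorem 2. ∎

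**Proof of Theorem 3.** Choose one of the two outcomes so that its probabilities $P_0,P_1$ under $F^*$ satisfy $\min(P_0,P_1)\le1/2$. Let $\bar P=\max(P_0,P_1)$, $D=P_1-P_0\neq0$ and $P_\alpha=P_0+D\alpha$. Then $P_{\hat\alpha}(1-P_{\hat\alpha})\ge\bar P\hat\alpha(1-\hat\alpha)/2$. By (A1) and (D.1),
$$K_\lambda(F^*)\le\frac{2D^2}{\bar P}\,\mathbb EQ\le\frac{8D^2\chi^2V}{\bar P}.$$

Suppose $K_\lambda(G)\le K_\lambda(F^*)$. The segment from $F^*$ to $G$ contains a state $G'$ in which both actions have the same payoff. By convexity, $K_\lambda(G')\le K_\lambda(F^*)$. Since there are two outcomes, $G'$ assigns the same distribution to both actions. Among such states, $K_\lambda$ is minimized by giving the chosen outcome probability $\mathbb EP_\alpha\le\bar P$. By (A1) and (D.2),
$$K_\lambda(G')\ge\frac{D^2\,\mathrm{Var}(\alpha)}{2\bar P}\ge\frac{D^2(\rho-\chi)^2V}{2\bar P}>\frac{8D^2\chi^2V}{\bar P},$$
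where the last step uses $\rho>5\chi$. This is a contradiction. So $K_\lambda(G)>K_\lambda(F^*)$ for every rival and every stationary $\lambda$, and Lemma 3.1 completes the proof. ∎

## References

Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

Bohren, J. A., and D. Hauser (2021). Learning with heterogeneous misspecified models: Characterization and robustness. *Econometrica* 89.

Dai, X., D. Chen, and Y. Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.

Esponda, I., and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Esponda, I., and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. *Theoretical Economics* 16.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195.

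Frick, M., R. Iijima, and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies* 90.

Li, Y., and H. Pei (2020). Misspecified beliefs about time lags. arXiv:2012.07238.

Meyn, S., and R. Tweedie (1993). *Markov Chains and Stochastic Stability*. Springer.

Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory* 55.

Spitzer, F. (1976). *Principles of Random Walk*, second edition. Springer.
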